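# A finite simplicial covering algorithm for concave minimization that never repeats a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meyer's simplicial covering algorithm minimizes a concave function over a polytope of $\mathbb{R}^n$ in finitely many iterations, with the help of an anti-cycling list. Whether the list is needed was left open. We show that it can be dropped for all instances of dimension $n$ if and only if $n\le 3$. We then give a covering algorithm that is finite and exact in every dimension and under every selection rule. Without searching any list, it never generates a simplex twice and never evaluates the objective twice at the same point. An iteration solves $O(n)$ linear programs of bounded size, some of them lexicographic. For fixed $n$ and a polytope with $m$ constraints and $N$ extreme points, the number of iterations is $O(\min\{m,N\}^{\lfloor n/2\rfloor})$. This order is optimal in the worst case for coverings that use convex envelope bounds and take their vertices among the extreme points of the polytope and of the initial simplex.

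**Key Words:** concave minimization, simplicial covering algorithm, cycling, reverse search.

## 1 Introduction

We consider the problem

$$(CP)\qquad f^*=\min\{f(x)\mid x\in P\},$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is concave and $P=\{x\in\mathbb{R}^n: Ax\le b\}$ is a nonempty polytope with $m$ constraints and $N$ extreme points. The polytope may be degenerate and need not have full dimension. Arithmetic is assumed to be exact.

Simplicial branch-and-bound for (CP) goes back to Horst [11]. Locatelli and Raber [13] proved convergence under $\omega$-subdivision, and Kuno [12] extended that subdivision rule. Finite versions have been obtained by generating neighbours of extreme points (Benson and Sayin [2]), by subdividing along constraints (Nast [18]), and by adding cuts and modifying the objective (Locatelli and Thoai [14]).

The work closest to ours is that of Meyer [16]. His algorithm subdivides each simplex at an extreme point of $P$, possibly outside the simplex, so that the sons cover their father instead of partitioning it. His Theorem 1 states that this algorithm, which selects a simplex of least bound and keeps an anti-cycling list, stops with a global minimizer. No iteration bound is stated; the proof bounds the number of distinct simplices by $\binom{N+n+1}{n+1}$. Meyer leaves open whether cycles can occur. His implementation also searches two further lists, for repeated simplices and repeated vertices, and list operations take more than 60% of the running time on one of his instances.

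For cones, Zwart [19] showed that Tuy's covering algorithm can cycle. Meyer and Jaumard [17] excluded cycling by admitting cones with arbitrarily many edges.

We keep ordinary simplices and radial subdivision at extreme points, and prove the following.

- With a new subdivision point and a matching lower bound, all three list searches can be removed. The algorithm is finite and exact under any selection rule, and repeats neither a simplex nor a function evaluation. It can be run with $O(n^2)$ stored numbers, besides the input and the workspace of one linear program. For fixed $n$ it takes $O(\min\{m,N\}^{\lfloor n/2\rfloor})$ iterations (Theorem 1), which is the best possible order for coverings of this kind (Proposition 8).
- If Meyer's stronger lower bound is retained, the new subdivision point still makes the anti-cycling list unnecessary (Theorem 2).
- Meyer's own algorithm needs its anti-cycling step exactly when $n\ge4$ (Theorem 3).

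Several ideas are borrowed. Magnanti and Orlin [15] showed that a parametric choice of the entering variable prevents cycling in linear programming, however ties for the leaving variable are broken; see also Dantzig [5]. A covering algorithm follows all leaving choices at once, so we use a rule of this type, in the manner of Gass and Saaty [9]. Geometrically, our subdivisions are flips in a family of regular triangulations, with ties broken by pulling [6]. The tree structure is an instance of the reverse search of Avis and Fukuda [1]. A different tree, built on outer approximations, appears in Falk and Hoffman [7]. The order $m^{\lfloor n/2\rfloor}$ is also attained by complete vertex enumeration; what we show is that a covering branch-and-bound algorithm can attain it.

Section 2 develops the basic operations and Section 3 states the algorithm. Section 4 proves finiteness and the bounds, Section 5 settles the cycling question, and Section 6 concludes.

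## 2 Basic operations

We describe in turn the initial simplex (Section 2.1), the lower bound (Section 2.2), the subdivision (Section 2.3), and two local tests that replace the list searches (Section 2.4).

### 2.1 Initial simplex

Let $S_0\supseteq P$ be an $n$-simplex whose vertex set $V_0=\{v^0,\dots,v^n\}$ is disjoint from $P$. Any simplex containing $P$ has this property after a dilation about its barycenter. Let $V$ be the set of extreme points of $P$, and let $U=V_0\cup V$.

We order $U$ by listing $v^0,\dots,v^n$ first and then $V$ in lexicographic order. We write $\prec$ for this order and $r(u)\ge1$ for the rank of $u$. Ranks are used only in the analysis.

From now on a *simplex* is an $n$-simplex with vertices in $U$. The barycentric coordinates with respect to a simplex $S$ are denoted by $\lambda^S_v(x)$, $v\in\operatorname{vert}S$. For a function $g$ on $U$, its affine interpolant on $S$ is

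$$g_S(x)=\sum_{v\in \operatorname{vert}S}\lambda^S_v(x)\,g(v).$$

We put $B(S)=V_0\cap\operatorname{vert}S$ and $W(S)=V\cap\operatorname{vert}S$.

### 2.2 Lower bound

By concavity, $f_S\le f$ on $S$. The usual convex envelope bound, used in [16], is

$$\alpha(S)=\min\{f_S(x):x\in S\cap P\}.$$

We use a variant that does not involve the values of $f$ on $V$. Let $c=f$ and $d=1$ on $V_0$, and let $c=d=0$ on $V$. Define

$$\beta(S)=\min\left\{\frac{c_S(x)}{d_S(x)}: x\in S\cap P,\ d_S(x)>0\right\},$$

with $\min\emptyset=+\infty$. By the normalization of Charnes and Cooper [4], $\beta(S)$ is the value of the linear program

$$\min\Big\{\sum_{v\in B(S)}\lambda_vf(v):\ \sum_{v\in\operatorname{vert}S}\lambda_v(Av-b)\le0,\ \sum_{v\in B(S)}\lambda_v=1,\ \lambda\ge0\Big\}.\tag{1}$$

**Proposition 1** *(i) Let $\gamma\in\mathbb{R}$ satisfy $\gamma\le f(v)$ for all $v\in W(S)$. If $\beta(S)\ge\gamma$, then $\alpha(S)\ge\gamma$.*

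*(ii) If $w\in V$ lies in $S$ and is not a vertex of $S$, then $d_S(w)>0$. If moreover $f(w)=f^*$, then $\beta(S)\le f^*$.*

**Proof.** For $x\in S\cap P$ and any $\gamma$ not exceeding $f$ on $W(S)$,

$$f(x)\ge f_S(x)\ge c_S(x)+\gamma\,(1-d_S(x)).\tag{2}$$

If $\beta(S)\ge\gamma$, then $c_S(x)\ge\gamma d_S(x)$; both sides vanish when $d_S(x)=0$. This proves (i).

In (ii), $d_S(w)=0$ would make $w$ a convex combination of other extreme points of $P$. The last assertion is (2) with $x=w$ and $\gamma=f^*$. □

### 2.3 Subdivision

#### 2.3.1 Radial subdivision

Let $w$ be a point that is not a vertex of $S$. The *radial subdivision* of $S$ at $w$ consists of the simplices obtained by replacing with $w$ one vertex $v$ such that $\lambda_v^S(w)>0$. These simplices cover $S$, whether or not $w\in S$ [16, Proposition 1].

#### 2.3.2 A parametric subdivision point

Let $\varepsilon$ be a positive infinitesimal. That is, we work in the ordered field $\mathbb{R}(\varepsilon)$, in which a polynomial has the sign of its lowest nonzero coefficient. For $t\in\mathbb{R}(\varepsilon)$, give each $u\in U$ the height

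$$h_t(u)=c(u)-t\,d(u)+\varepsilon^{r(u)}.$$

Put $p_S=c_S-c$ and $q_S=d_S-d$. The *slack* of $u$ with respect to $S$ is

$$s_S(u,t)=(h_t)_S(u)-h_t(u)=p_S(u)-t\,q_S(u)+\sum_{v\in\operatorname{vert}S}\lambda^S_v(u)\varepsilon^{r(v)}-\varepsilon^{r(u)}.\tag{3}$$

Call $S$ *admissible* if, for some $t$, all points of $U\setminus\operatorname{vert}S$ have positive slack. These values of $t$ form an open interval $(t^-(S),t^+(S))$.

If $q_S(u)\neq0$, the zero of $s_S(u,\cdot)$ is a polynomial in $\varepsilon$. It contains the power $\varepsilon^{r(u)}$, and it contains no power $\varepsilon^{r(u')}$ for another $u'\notin\operatorname{vert}S$. These zeros are therefore distinct. Hence, at a finite end of the interval, exactly one point of $U\setminus\operatorname{vert}S$ has zero slack, and all the others have positive slack.

When $t^+(S)$ is finite, the *subdivision point* $w(S)$ is the point whose slack vanishes at $t^+(S)$. It satisfies $q_S(w(S))>0$, and it may belong to $V$ or to $V_0$. The *sons* of $S$ are the members of its radial subdivision at $w(S)$, and $S$ is a *father* of each of them.

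We record two facts.

- If $d_S$ is positive somewhere on $P$, then $q_S(u)=d_S(u)>0$ for some $u\in V$. In that case $t^+(S)$ is finite and $w(S)$ exists. This applies in particular when $\beta(S)<+\infty$.
- Since $q_{S_0}=1$ on $V$, the simplex $S_0$ is admissible, with $t^-(S_0)=-\infty$. For every other admissible $S$, the value $t^-(S)$ is finite. Otherwise $q_S\ge0$ on $V_0$, hence $d_S\ge1$ on $S_0$, which forces $W(S)=\emptyset$.

Let $w=w(S)$ and $Z=\operatorname{vert}S\cup\{w\}$. The affine dependence on $Z$, which is unique up to a factor, has coefficients $\mu_w=-1$ and $\mu_v=\lambda^S_v(w)$. For $\mu_z\ne0$, let $S^z=\operatorname{conv}(Z\setminus\{z\})$. The sons of $S$ are the $S^z$ with $\mu_z>0$. We call the set of the $S^z$ with $\mu_z<0$ the *family* of $S$. It contains $S=S^w$.

**Proposition 2** *Let $S$ be admissible, with $t^*=t^+(S)$ finite.*

*(i) Every son $S'$ of $S$ is admissible, and $t^-(S')=t^*$. In particular, $t^+(S')>t^+(S)$.*

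*(ii) Every member $S^z$ of the family of $S$ is admissible, with $t^+(S^z)=t^*$ and $w(S^z)=z$. It has the same family and the same sons as $S$.*

**Proof.** The affine function $(h_{t^*})_S$ agrees with $h_{t^*}$ on all of $Z$, so it is also the interpolant on each $S^z$. The points outside $Z$ therefore have positive slack with respect to $S^z$ for $t$ near $t^*$. For the remaining point $z$,

$$s_{S^z}(z,t)=-\frac1{\mu_z}\sum_{u\in Z}\mu_uh_t(u)=-\frac{s_S(w,t)}{\mu_z}=\frac{q_S(w)}{\mu_z}\,(t-t^*).\tag{4}$$

This is positive for $t>t^*$ if $\mu_z>0$, and for $t<t^*$ if $\mu_z<0$. In the second case the dependence attached to $S^z$ is $\mu/|\mu_z|$, which has the same signs as $\mu$. □

**Proposition 3** *Let $S'\ne S_0$ be admissible, and let $u$ be the point whose slack vanishes at $t^-(S')$. The fathers of $S'$ are exactly the members of the radial subdivision of $S'$ at $u$. They form one family, and they cover $S'$.*

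**Proof.** Put $t^*=t^-(S')$ and $Z=\operatorname{vert}S'\cup\{u\}$. Here $q_{S'}(u)<0$. Let $\lambda^{S'}_z(u)>0$; such a vertex $z$ exists because the coordinates sum to 1. The computation (4), applied to $S'$ and $u$, shows that $S=\operatorname{conv}(Z\setminus\{z\})$ is admissible, with $t^+(S)=t^*$ and $w(S)=z$. Since $\lambda^S_u(z)=1/\lambda_z^{S'}(u)>0$, the simplex $S'$ is a son of $S$.

Conversely, let $S$ be a father of $S'$. By (4), the vertex removed from $S$ has zero slack with respect to $S'$ at $t^-(S')$, so this vertex is $u$. Hence $S=\operatorname{conv}(Z\setminus\{z\})$, where $z$ and $u$ have opposite signs in the dependence on $Z$. This condition says that $\lambda_z^{S'}(u)>0$, and the simplices satisfying it form the family of $S$. They cover $S'$ by Section 2.3.1. □

#### 2.3.3 Computation of the subdivision point

The point $w(S)$ can be found without knowing $V$ or the ranks.

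**Proposition 4** *For admissible $S$ with $t^+(S)$ finite, $w(S)$ can be computed by at most $2n+4$ linear programs, each with at most $n+1$ variables and $m+n+3$ constraints. Up to $n+2$ of them ask for the lexicographically smallest point of a face of $P$. The same holds for the point $u$ of Proposition 3.*

**Proof.** Let $u_1\prec\dots\prec u_{n+1}$ be the vertices of $S$. Write $q=q_S$, $p_0=p_S$, and $p_j=\lambda^S_{u_j}$ for $j\ge1$. Starting from $G_0=U$, compute for $i=0,1,\dots$

$$\theta_i=\min\{p_i(u)/q(u):u\in G_i,\ q(u)>0\},\qquad G_{i+1}=\{u\in G_i:p_i(u)=\theta_iq(u)\}.$$

Stop as soon as the first element of $G_{i+1}$ is not a vertex of $S$, and return that element. Note that $u_j\in G_{i+1}$ if and only if $j>i$.

Let $w=w(S)$, $Z=\operatorname{vert}S\cup\{w\}$ and $\rho_j=p_j(w)/q(w)$. For $u\notin Z$, substituting $t^+(S)$ in (3) gives

$$0<(p_0-\rho_0q)(u)+\sum_{j\ge1}(p_j-\rho_jq)(u)\,\varepsilon^{r(u_j)}+\frac{q(u)}{q(w)}\varepsilon^{r(w)}-\varepsilon^{r(u)}.\tag{5}$$

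Let $k$ be the number of vertices of $S$ that precede $w$. We prove by induction, for $i=0,\dots,k$, that

- $p_i-\rho_iq\ge0$ on $G_i$, and $\theta_i=\rho_i$;
- the first element of $G_{i+1}$ is $u_{i+1}$ if $i<k$, and $w$ if $i=k$.

By the induction hypothesis $w\in G_i$, and for $u\in G_i\setminus Z$ the terms of (5) with index $j<i$ vanish. If $i\ge1$, both $u$ and $w$ come after $u_i$. Thus $(p_i-\rho_iq)(u)$ is the coefficient of the lowest power that can occur in (5), and it is nonnegative. The inequality is clear at the vertices of $S$, where $q=0$, and it is an equality at $w$. Hence $\theta_i=\rho_i$.

If the first element of $G_{i+1}$ were some $u\notin Z$, the lowest term of (5) would be $-\varepsilon^{r(u)}$, which is impossible. So the first element of $G_{i+1}$ is the first of $w,u_{i+1},\dots,u_{n+1}$. This completes the induction, and the procedure returns $w$ within $n+2$ rounds.

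It remains to implement a round. On $V$, the functions $p_j$ and $q$ are restrictions of known affine functions. By the inequalities just proved, $G_i\cap V$ is the vertex set of the possibly empty face

$$F_i=\{x\in P:p_j(x)=\theta_jq(x)\ \text{ for } j<i\}.$$

The minimum of $p_i/q$ on $F_i\cap\{q>0\}$ is at least $\theta_i$, and it is at most the ratio at any point of $G_i\cap V$ with $q>0$. Comparing it with the at most $n+1$ ratios on $G_i\cap V_0$ therefore gives $\theta_i$. This minimum is a linear program in homogeneous variables $(y,\sigma)$, with constraints $Ay\le\sigma b$, $\sigma\ge0$, $q=1$, and $p_j=\theta_j$ for $j<i$. The first element of $G_{i+1}$ lies in $V_0$ or is the lexicographically smallest point of $F_{i+1}$.

For the lower end of the interval, replace $(t,q)$ by $(-t,-q)$. □

#### 2.3.4 Monotonicity result

**Proposition 5** *Every admissible $S'\ne S_0$ has a father $S$ with $\beta(S)\le\beta(S')$.*

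**Proof.** We may assume that $\beta(S')$ is finite, attained at some $x\in S'\cap P$. By Proposition 3, some father $S$ contains $x$. Let $t^*=t^+(S)$, and let $\tau$ be the constant term of $t^*$. Taking constant terms in the identity $(h_{t^*})_S=(h_{t^*})_{S'}$ gives

$$\ell:=c_S-\tau d_S=c_{S'}-\tau d_{S'}.$$

Since $(h_{t^*})_S(u)\ge\varepsilon^{r(u)}$ for $u\in V$, we have $\ell\ge0$ on $P$.

The affine function $d_S-d_{S'}$ vanishes at the common vertices of $S$ and $S'$. At the remaining vertex $w(S)$ of $S'$ it equals $q_S(w(S))>0$. Hence $d_S(x)\ge d_{S'}(x)>0$, and

$$\beta(S)\le\tau+\frac{\ell(x)}{d_S(x)}\le\tau+\frac{\ell(x)}{d_{S'}(x)}=\beta(S').\qquad\square$$

### 2.4 Avoiding repetitions

The *leader* of a family is its member $S^z$ with the least value of $\beta$, ties being resolved in favour of the first $z$. Only leaders will be subdivided.

Join each admissible $S'\ne S_0$ to the leader of the family of its fathers. By Propositions 2 and 3, this defines a tree $\mathcal T$ on all admissible simplices, rooted at $S_0$. By Proposition 5, $\beta$ is nondecreasing along every path from the root.

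A second test decides when to evaluate $f$. An admissible simplex $S$ *owns* the point $w\in V$ if $w(S)=w$ and, for every vertex $v$ of $S$, the first nonzero term of

$$\lambda^S_v(w),\ \lambda^S_v(v^0),\ \dots,\ \lambda^S_v(v^n)\tag{6}$$

is positive. This implies $w\in S$.

**Proposition 6** *Every $w\in V$ is owned by exactly one admissible simplex.*

**Proof.** Consider the point

$$\tilde w=\frac{w+\sum_{j=0}^n\delta^{j+1}v^j}{1+\sum_{j=0}^n\delta^{j+1}}\in S_0 .$$

Take the real number $\delta>0$ small enough for all of the finitely many simplices. Then $\tilde w$ lies on the boundary of none of them, and $\tilde w\in S$ is equivalent to the sign condition on (6).

Suppose that an admissible $S$ contains $\tilde w$ and does not have $w$ as a vertex, as is the case for $S_0$. Then $w\in S$, so $d_S(w)>0$ by Proposition 1, and $w(S)$ exists. If $w(S)=w$, then $S$ owns $w$. Otherwise we pass to a son containing $\tilde w$, which again does not have $w$ as a vertex. Since $t^+$ increases, this process ends at an owner.

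Now let $R$ and $S$ both own $w$, with $t=t^+(R)\le t'=t^+(S)$. Since $(h_t)_R\ge h_t$ on $U$, we have $(h_t)_R\ge(h_t)_S$ on $S$. At $w$ this gives

$$0=s_R(w,t)\ge s_S(w,t)=q_S(w)(t'-t),$$

so $t=t'$. By symmetry, $(h_t)_S\ge(h_t)_R$ on $R$. The two interpolants thus agree at the interior point $\tilde w$ of $S$, and hence at all vertices of $S$. These vertices have zero slack with respect to $R$, so they lie in $\operatorname{vert}R\cup\{w\}$. As $w$ is not a vertex of $S$, we get $S=R$. □

## 3 Algorithm

The algorithm maintains an incumbent $\bar x$ with value $\bar f$, and a collection $\mathcal{C}over$ of waiting simplices. A simplex is *generated* when it is put in $\mathcal{C}over$. Membership in this collection is never tested.

**Step 1 (initialization):** Construct $S_0$, evaluate $f$ on $V_0$, and compute $\beta(S_0)$. Set $\bar f=+\infty$ and $\mathcal{C}over=\{S_0\}$.

**Step 2 (simplex selection):** If $\mathcal{C}over$ is empty, return $\bar x$. Otherwise remove an arbitrary simplex $S$ from it.

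**Step 3 (fathoming):** If $\beta(S)\ge\bar f$, go to Step 2.

**Step 4 (subdivision point):** Compute $w=w(S)$. If $w\in P$ and $S$ owns $w$, evaluate $f(w)$, and update the incumbent if $f(w)<\bar f$.

**Step 5 (leader test):** Solve (1) for the other members of the family of $S$. If $S$ is not the leader, go to Step 2.

**Step 6 (subdivision):** Solve (1) for each son of $S$, and put the sons in $\mathcal{C}over$. Go to Step 2.

All generated simplices are admissible by Proposition 2. Step 4 is well defined because $\beta(S)<+\infty$ there.

## 4 Finiteness result

Let $K$ be the number of admissible simplices. Let $\Phi(P)$ be the number of *flags* of $P$, that is, of maximal chains of nonempty faces.

**Proposition 7** *We have $K\le\binom{2n+2}{n+1}\Phi(P)$. In particular, $K=O(\min\{m,N\}^{\lfloor n/2\rfloor})$ for fixed $n$.*

**Proof.** Let $S$ be admissible, take $t$ in its interval, and write $W(S)=\{w_1\prec\dots\prec w_k\}$. Let $F_i$ be the smallest face of $P$ containing $w_i,\dots,w_k$. The barycenter $x$ of these points lies in the relative interior of $F_i$. So $x=\sum_{u\in V\cap F_i}\nu_uu$ is a convex combination with real weights $\nu_u>0$, and

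$$\frac1{k-i+1}\sum_{j=i}^k\varepsilon^{r(w_j)}=(h_t)_S(x)\ge\sum_{u\in V\cap F_i}\nu_u\varepsilon^{r(u)}.$$

Comparing the lowest powers shows that $w_i$ is the first extreme point of $F_i$. Therefore $F_1\supsetneq\dots\supsetneq F_k$, and this chain determines $W(S)$.

Each such chain is part of a flag, and a flag has at most $n+1$ members. There are thus at most $\binom{n+1}{k}\Phi(P)$ choices for $W(S)$ of size $k$, and $\binom{n+1}{k}$ choices for $B(S)$. Summing over $k$ gives the first bound.

Among polytopes of given dimension and number of vertices, the cyclic polytope has the most flags [3]. Hence $\Phi(P)=O(N^{\lfloor n/2\rfloor})$. A polar of $P$ within its affine hull has the same number of flags and at most $m$ vertices, so also $\Phi(P)=O(m^{\lfloor n/2\rfloor})$. □

**Theorem 1** *Under every selection rule, the algorithm of Section 3 has the following properties.*

*(i) It generates no simplex twice. It evaluates $f$ only on $U$, and at most once at each point.*

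*(ii) It stops after at most $K\le\binom{2n+2}{n+1}\Phi(P)$ iterations. Each iteration solves at most $3n+5$ linear programs, some of them lexicographic, with at most $n+1$ variables and $m+n+3$ constraints.*

*(iii) It returns an extreme point of $P$ that solves (CP). Moreover, the generated simplices with $\alpha(S)\ge f^*$ cover $P$.*

*With depth-first selection, and $O(n)$ further linear programs per simplex, it can be run while storing only $O(n^2)$ numbers besides the input and the workspace of one linear program.*

**Proof.** The simplex $S_0$ is not a son, because $t^-(S_0)=-\infty$. Any other simplex can be generated only by its parent in $\mathcal T$. By induction on the depth, each simplex is generated at most once. Proposition 6 then shows that no evaluation is repeated. This proves (i) and the iteration bound.

Step 4 needs at most $2n+4$ linear programs. Steps 5 and 6 together concern at most $n+1$ simplices $S^z\ne S$. This proves (ii).

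Let $\gamma$ be the final value of $\bar f$. We claim that every admissible $S$ with $\beta(S)<\gamma$ is generated and reaches Step 4. Indeed, its ancestors in $\mathcal T$ are leaders, and their bounds are at most $\beta(S)$. Since $\bar f\ge\gamma$ throughout, neither they nor $S$ can be fathomed.

Let $x^*\in V$ be optimal, and let $S$ be its owner. Then $\beta(S)\le f^*$ by Proposition 1(ii). If $\gamma>f^*$, the claim shows that $f(x^*)$ is evaluated, a contradiction. So $\gamma=f^*$.

Next take $x\in P$. If a generated simplex $S$ contains $x$ and $\beta(S)<f^*$, the leader of its family is subdivided, by the claim. All sons of $S$ are then generated, and one of them contains $x$. Starting from $S_0$, we reach in this way a generated simplex that contains $x$ and has $\beta\ge f^*$. By Proposition 1(i), it has $\alpha\ge f^*$. This proves (iii).

For the last statement, visit the sons of a leader in the order of the points $z$ that they omit. When the subtree of $S'\ne S_0$ is finished, compute the point $u$ of Proposition 3. The set $Z=\operatorname{vert}S'\cup\{u\}$ and its affine dependence determine the brothers and the fathers of $S'$. Move to the next brother if there is one. Otherwise solve (1) for the fathers to recover their leader, whose subtree is now finished. No stack is needed: we store only $Z$, the incumbent, and $V_0$ with its values. □

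The order of the iteration bound cannot be improved by any algorithm that produces a covering as in (iii).

**Proposition 8** *Fix $n\ge2$. There are instances with arbitrarily large $N$ in which every covering of $P$ by simplices with vertices in $U$ and $\alpha(S)\ge f^*$ has $\Omega(N^{\lfloor n/2\rfloor})$ members. The same holds with $m$ in place of $N$.*

**Proof.** Take $f(x)=-\operatorname{dist}(x,P)$. Then $f=0$ on $P$ and $f<0$ on $V_0$. Hence $\alpha(S)\ge f^*=0$ implies $S\cap P=\operatorname{conv}W(S)$.

Let $P$ be a cyclic polytope with $N$ vertices. It is simplicial and has $\Theta(N^{\lfloor n/2\rfloor})$ facets. If $S$ covers the barycenter of a facet, then $W(S)$ contains all $n$ vertices of that facet. One simplex therefore serves at most $n+1$ facets.

For the second statement, let $P$ be the polar of a cyclic polytope with $m$ vertices. Each of its $\Theta(m^{\lfloor n/2\rfloor})$ extreme points must belong to some $W(S)$. □

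The bound $\beta$ ignores the amount by which $f$ exceeds the incumbent value on $W(S)$. One may prefer to keep $\alpha$, at the price of possible repetitions.

**Theorem 2** *In the algorithm of Section 3, use $\alpha$ instead of $\beta$, omit Step 5, and evaluate $f(w)$ in Step 4 whenever $w\in P$. Under every selection rule, the resulting algorithm stops with a global minimizer. If copies of a simplex in $\mathcal{C}over$ are merged and a simplex with least $t^+$ is always selected, it takes at most $K$ iterations.*

**Proof.** Let $S\ne S_0$ be generated. Every point of the nonempty set $W(S)$ has been evaluated. So $\alpha(S)<\bar f$ implies $\beta(S)<\bar f$ by Proposition 1(i), and Step 4 is well defined.

By Proposition 2(i), a chain of successive sons has at most $K$ members. Each simplex has at most $n+1$ sons, so the algorithm stops. If the final incumbent were not optimal, no simplex containing a fixed minimizer would be fathomed. Each would have a son containing that minimizer, and we would obtain an infinite chain.

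Under the last selection rule, the selected values of $t^+$ are nondecreasing, and every new son has a larger value than all of them. Hence no simplex is selected twice. □

## 5 Cycling in the original algorithm

We recall the algorithm of [16]. Its initial simplex $S_0$ is the smallest one of the form $\{x: x_i\ge l_i\ (i=1,\dots,n),\ \sum_i x_i\le l_0\}$ that contains $P$. In this section its vertices may lie in $P$.

For a simplex $S$, let $\omega(S)$ minimize $f_S$ over $S\cap P$. Let $\omega'(S)$ be an extreme point that minimizes $f_S$ over the smallest face of $P$ containing $\omega(S)$. A new simplex is discarded if $\alpha(S)\ge\bar f$. Otherwise $\omega'(S)$ is used to update the incumbent, and $S$ waits. A waiting simplex of least $\alpha$ is selected and subdivided radially at $\omega'(S)$; the word *son* now refers to this subdivision. The algorithm stops when no simplex is left, or when the selected bound equals $\bar f$.

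The anti-cycling step discards a new simplex that has already been subdivided at the current value of the lower bound. We use one result from [16, Proposition 2]: if $f(\omega'(S))>\alpha(S)$, then every son $S'$ satisfies $\alpha(S')\ge\alpha(S)$.

**Theorem 3** *Consider Meyer's algorithm without its anti-cycling step.*

*(i) If $n\le3$, it stops with a global minimizer on every instance, however ties are broken.*

*(ii) For every $n\ge4$, there is an instance with piecewise linear concave $f$ on which it never stops, however ties are broken.*

**Proof of (i).** As long as $\bar f>f^*$, a simplex containing a minimizer is waiting, and every selected bound is at most $f^*$. So the algorithm can stop only with an optimal incumbent.

Suppose that it does not stop. By König's lemma there is an infinite chain of sons. The incumbent changes finitely often, so eventually $\alpha(S)<\bar f\le f(\omega'(S))$ along the chain. This part of the chain contains a cycle $R_0,R_1,\dots,R_s=R_0$, on which $\alpha$ has a constant value $\alpha_0$. Write $\omega_k$ and $w_k$ for the points $\omega(R_k)$ and $\omega'(R_k)$ used on the cycle.

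Linear programming duality gives an affine function $L$ with $L\ge\alpha_0$ on $P$ and $L\le f$ on $\operatorname{vert}R_0$. If $L\le f$ on $\operatorname{vert}R_k$, then

$$\alpha_0\le L(\omega_k)\le f_{R_k}(\omega_k)=\alpha_0.\tag{7}$$

Hence $L=\alpha_0$ on the smallest face containing $\omega_k$, and so $L(w_k)=\alpha_0<f(w_k)$. By induction, $L\le f$ at the vertices of every $R_k$. The set of vertices where $L=f$ can only shrink along the cycle, so it is a fixed set $T$.

By (7), $\omega_k\in\operatorname{conv}T$. If $|T|=1$, then $\omega_k$ is a vertex of $R_k$ lying in $P$, hence an extreme point of $P$. In that case $w_k=\omega_k$ and $f(w_k)=\alpha_0$, a contradiction. So $|T|\ge2$.

Since $f_{R_k}(w_k)\le f_{R_k}(\omega_k)=L(w_k)$, we have

$$\sum_{v\in\operatorname{vert}R_k\setminus T}\lambda_v^{R_k}(w_k)\,(f(v)-L(v))\le0.$$

The vertex $u$ that leaves $R_k$ is not in $T$, and its coordinate is positive. Some other vertex $u'\notin T$ must therefore have a negative coordinate. This forces $n=3$ and $|T|=2$.

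Project orthogonally along the line through $T$, taking its image as the origin. The image of $u$ is a strictly positive combination of the images of $w_k$ and $u'$. Thus the dihedral angle at the edge $\operatorname{conv}T$ increases strictly at every step, which is impossible on a cycle. □

**Proof of (ii).** We construct a cycle of length six that repeats, up to symmetry, every two steps. This is the pattern of the linear programming examples of Hall and McKinnon [10].

*The instance.* Let $g^j=100e_j$ for $j=1,\dots,n$. With all further coordinates equal to zero, let

$$\begin{aligned}
a^1&=(10,0,0,2),& a^2&=(0,10,0,2),& a^3&=(0,0,10,2),\\
b^1&=(5,3,4,0),& b^2&=(4,5,3,0),& b^3&=(3,4,5,0),
\end{aligned}$$

and $z=(33,33,33,1)$. Let $P$ be the convex hull of these seven points and $g^4,\dots,g^n$. Then $S_0=\operatorname{conv}\{0,g^1,\dots,g^n\}$. For a large number $M$, prescribe

$$f(0)=0,\quad f(a^i)=2,\quad f(b^i)=1,\quad f(z)=6,\quad f(g^j)=600\ \ (j\ge4),$$

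$$f(g^1)=-200M,\qquad f(g^2)=f(g^3)=-100M.$$

These values extend to a concave function. To see this, let $X$ consist of $0$ and the points defining $P$. Every point of $X$ is a vertex of $\operatorname{conv}X$:

- $0$ and $g^4,\dots,g^n$ are vertices of $S_0$;
- $z$ is the only maximizer of $x_1+x_2+x_3$;
- the points of $X$ on the face $x_2=x_3=0$ are affinely independent, which settles $a^1$ and, by symmetry, $a^2$ and $a^3$;
- the points of $X$ on the face $x_4=\dots=x_n=0$ are $0,b^1,b^2,b^3$, which are affinely independent.

So for each $x\in X$ there is an affine function that takes the prescribed value at $x$ and majorizes the prescribed values on $X$. For large $M$, these functions also majorize the values at $g^1,g^2,g^3$. These three points are vertices of $S_0$, so each of them also has an affine function that is exact there and majorizes all prescribed values. Let $f$ be the minimum of all these affine functions. Then $f^*=1$.

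*Reaching the cycle.* Write $[u,u']=\operatorname{conv}\{0,z,g^4,\dots,g^n,u,u'\}$. For the three simplices below, $f_S$ is the sum of $-M\varphi$ and an affine function independent of $M$.

| $S$ | $\varphi$ | unique maximizer of $\varphi$ on $P$ | a son of $S$ |
|---|---|---|---|
| $S_0$ | $2x_1+x_2+x_3$ | $z=0.33(g^1+g^2+g^3)+0.01g^4$ | $[g^1,g^2]$ |
| $[g^1,g^2]$ | $2x_1+x_2-3x_3$ | $a^1=0.1g^1+0.02g^4$ | $[a^1,g^2]$ |
| $[a^1,g^2]$ | $x_2-x_3$ | $a^2=0.1g^2+0.02g^4$ | $[a^1,a^2]$ |

In each row the maximizer is an extreme point of $P$ that lies in $S$. For large $M$ it is therefore the only choice for $\omega(S)$ and $\omega'(S)$, and $\alpha(S)<0$.

*The cycle.* Let $S=[u,u']$ be a simplex with $u,u'$ among the $a^i$ and $b^i$, and let $L(x)=0.06\sum_jx_j$. We have $f=L$ at $0$ and $z$, and $f>L$ at the other vertices of $S$. Also $L\ge0.72$ on $P$, with equality exactly on the face $F=\operatorname{conv}\{a^1,a^2,a^3,b^1,b^2,b^3\}$. The segment from $0$ to $z$ meets $F$ in the single point

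$$0.12\,z=\tfrac1{50}(a^1+a^2+a^3)+\tfrac{47}{150}(b^1+b^2+b^3),$$

which lies in the relative interior of $F$. Hence $\alpha(S)=0.72$, the point $\omega(S)=0.12z$ is unique, and $\omega'(S)$ minimizes $f_S$ over $F$.

For such $S$,

$$f_S(x)=\pi_1x_1+\pi_2x_2+\pi_3x_3+6\sum_{j\ge4}x_j,\qquad \pi_1+\pi_2+\pi_3=0.$$

In the next table, $\equiv$ denotes equality modulo the linear span of $z,g^4,\dots,g^n$. The coefficients shown are thus the barycentric coordinates of $\omega'(S)$ on $u$ and $u'$.

| $S$ | $\pi$ | $f_S$ at $a^1,a^2,a^3$ | $f_S$ at $b^1,b^2,b^3$ | $\omega'(S)$ | a son of $S$ |
|---|---|---|---|---|---|
| $[a^1,a^2]$ | $(-1,-1,2)$ | $2,\ 2,\ 32$ | $0,\ -3,\ 3$ | $b^2\equiv0.1a^1+0.2a^2$ | $[a^2,b^2]$ |
| $[a^2,b^2]$ | $(3,-1,-2)$ | $42,\ 2,\ -8$ | $4,\ 1,\ -5$ | $a^3\equiv a^2-10b^2$ | $[a^3,b^2]$ |
| $[a^3,b^2]$ | $(1,0,-1)$ | $22,\ 12,\ 2$ | $1,\ 1,\ -2$ | $b^3\equiv0.3a^3+b^2$ | $[a^3,b^3]$ |

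The cyclic permutation of the first three coordinates preserves $P$ and the values of $f$ on $X$. The last two rows therefore give the cycle

$$[a^2,b^2]\to[a^3,b^2]\to[a^3,b^3]\to[a^1,b^3]\to[a^1,b^1]\to[a^2,b^1]\to[a^2,b^2].$$

We have obtained an infinite chain of sons starting at $S_0$, along which $\alpha\le0.72<f^*$. None of its members is discarded, so one of them is always waiting. Every selected bound is then at most $0.72$, and neither stopping condition is ever met. □

## 6 Conclusion

The anti-cycling step of the simplicial covering algorithm of [16] is needed precisely from dimension four on. A parametric subdivision point removes this need in all dimensions. Combined with the bound $\beta$ and two local tests, it also removes repeated simplices and repeated function evaluations. In fixed dimension, the resulting iteration bound has the optimal order for coverings of this kind.

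We have made no computational experiments. The tie-breaking of Proposition 4 relies on exact arithmetic, and $\beta$ can fathom fewer simplices than $\alpha$, so the practical balance between the algorithms of Theorems 1 and 2 remains to be measured. We do not know whether all repetitions can be avoided by local tests while the bound $\alpha$ is retained.
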